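# Exact Controllability of Fields of Extremals and Non-unique Minimizers without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract—** Second order conditions for optimal control problems with non-unique minimizers presuppose a smooth family of extremals, usually supplied by a symmetry. We determine which families can occur for the scalar system $\dot x=u$ with running cost $\frac12u^2+b_1(t)\cos x+b_2(t)\sin x$, when no bound is placed on the two coefficients. Under periodic boundary conditions, the initial states of the minimizers form either a finite set (modulo $2\pi$) or the graph of a real-analytic periodic function, and every such function occurs. The main step is an exact controllability theorem. The inviscid Burgers equation on the circle, forced only in its first Fourier mode, can be steered exactly, in any positive time and without shocks, between any two real-analytic profiles with the same mean. No other $C^1$ profile is reachable from analytic data along characteristics.

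## I. INTRODUCTION

When a minimizer belongs to a continuum of minimizers, the second variation has a null direction and the classical sufficient conditions fail. Wang and Speyer [3] for periodic problems, and Gavriel and Vinter [1], [2] in general, showed that coercivity transverse to a given smooth family of extremals is enough. (For the non-degenerate periodic theory see [4].) In their examples the family is the orbit of a symmetry. This leaves open which families are possible, and whether a symmetry is needed.

If the running cost is an arbitrary function of time and state, a family can be built in by hand. The question has content when the dependence on the state is fixed and only finitely many time-dependent coefficients are free. It is then a question of exact controllability, because a few scalar functions must steer a continuum of extremals at once. We answer it for the problem

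$$
(P)\quad\begin{cases}\min \displaystyle\int_0^T \mathcal L(t,x,u)\,dt\\[2pt] \dot x=u,\quad x(0)=x(T),\end{cases}
\qquad \mathcal L=\tfrac12u^2+b_1(t)\cos x+b_2(t)\sin x .
$$

Its extremals satisfy

$$\ddot x=-b_1(t)\sin x+b_2(t)\cos x. \tag{1}$$

A field of extremals $\dot x=U(t,x)$ is a solution of the forced Burgers equation

$$U_t+UU_x=-b_1(t)\sin x+b_2(t)\cos x. \tag{2}$$

Control of fluid equations by finitely many Fourier modes goes back to Agrachev and Sarychev [7], whose method gives approximate controllability and exact control of finite dimensional projections. Related approximate results hold for Schrödinger equations [8] and ensembles of mechanical systems [9]. Exact results for inviscid equations and flows use boundary controls, which inject new characteristics [10], or controls depending freely on the state [11]. With finitely many distributed controls there are well-known obstructions to exact controllability in spaces of finite smoothness [12], [13]. We show that (2) is nevertheless exactly controllable on the whole space of analytic profiles of given mean. We know of no earlier exact description of the reachable set for a nonlinear inviscid equation with such a force.

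The alternative between finitely many periodic solutions and a full continuum is familiar from the forced pendulum [5], [6]. There the amplitude of $b=(b_1,b_2)$ is fixed, a constraint that we do not impose.

## II. MAIN RESULTS

A *profile* is a real $2\pi$-periodic $C^1$ function. We say that $b$ *steers* $U_0$ to $U_1$ if the flow of (1) over $[0,T]$ maps the graph of $U_0$ in the $(x,\dot x)$-plane onto the graph of $U_1$. Throughout this section $T>0$ is arbitrary.

**Theorem 1 (Exact controllability).** *Let $U_0$ be a real-analytic profile and $U_1$ a profile. The following are equivalent.*

(a) *Some integrable $b$ steers $U_0$ to $U_1$.*

(b) *$U_1$ is real-analytic and has the same mean as $U_0$.*

(c) *For some $b$ of class $C^3$, compactly supported in $(0,T)$, equation (2) has a classical solution with $U(0,\cdot)=U_0$ and $U(T,\cdot)=U_1$.*

**Theorem 2 (Value functions).** *Let $W_0,W_1$ be real-analytic and $2\pi$-periodic. There are $b\in C_c^3(0,T)$ and a constant $C$ such that, for all $\xi\in\mathbb R$,*

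$$\min\Big\{W_0(x(0))+\int_0^T\mathcal L(t,x,\dot x)\,dt:\ x(T)=\xi\Big\}=W_1(\xi)+C .$$

**Theorem 3 (Non-unique minimizers).** *For continuous $b$, the set of initial states $(x(0),\dot x(0))$ of the minimizers of $(P)$ is either finite modulo $2\pi$ or the graph of a real-analytic profile. Every real-analytic profile occurs in this way, for some $b\in C_c^3(0,T)$.*

The linearization of (2) at rest has a two dimensional reachable set, so the proof must be nonlinear. We continue the extremals to complex initial positions. For a suitable force, those starting on a certain closed curve blow up, one at each instant $s$ of a time window. Passing the singularity changes the energy by a multiple of the torque at time $s$. The torque therefore acts as a boundary control for a holomorphic function on an annulus, and can be chosen to make that function vanish identically. Such branching at complex singularities is a classical obstruction to integrability [14]. Here it is the means of control.

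## III. THE PENDULUM IN THE COMPLEX DOMAIN

### A. Coordinates

For $a>0$, the force $-a\sin(x+P(t))$ has the form (1). With $q=x+P(t)$ it gives

$$\ddot q+a\sin q=p(t),\qquad p=\ddot P. \tag{3}$$

We call $p$ the torque. Put $v=\dot q$ and $h=\frac a2\cos q-\frac14v^2$.

We use standard facts on Jacobi functions [15, Ch. XXII]. For $h<-a/2$, the unforced solution with $q(0)=0$ and $v>0$ is $X_h(\omega(h)t)$, where

$$X_h(\xi)=2\xi+\sum_{j\ge1}\frac{2\sin 2j\xi}{j\cosh 2j\sigma(h)} .$$

The functions $\omega$ and $\sigma=\pi K'/2K$ are analytic with negative derivatives, and $\sigma$ takes all positive values. The derivative $X_h'$ is a rescaled $\operatorname{dn}$ and has positive real part in $|\operatorname{Im}\xi|<\sigma(h)$. Thus $X_h$ is injective in that strip.

Fix $\sigma>0$, and choose $a,h_0$ with $\sigma(h_0)=\sigma$ and $\omega(h_0)=1$. For complex solutions set $w=2ia^{-1/2}e^{-iq/2}$ and $\rho=a^2/16$. Then

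$$\dot w^2=1+hw^2+\rho w^4,\qquad \ddot w=(h-\tfrac i2p)w+2\rho w^3,\qquad \dot h=-ip\,\dot w/w. \tag{4}$$

The last two equations preserve the first. Zeros of $w$ are blow-up times of $q$.

Let $S(\theta,h)$ be the value of $w$ at $q=X_h(\theta-i\sigma(h))$. It extends holomorphically to $|\operatorname{Im}\theta|<7\sigma/4$ and complex $h$ near $h_0$. Its zeros are simple and form $\pi\mathbb Z$, and $S(\theta+\pi,h)=-S(\theta,h)$. Fix its sign by $\omega S_\theta(0,h)=1$. Then $S$ is odd in $\theta$, and real for real arguments.

The relations $w=S$, $\dot w=\omega S_\theta$ define holomorphic coordinates $(\theta,h)$ on the surface given by the first equation of (4). The state $(q\bmod2\pi,v)$ determines $\theta$ modulo $\pi$. Real states are those with $h$ real and $\operatorname{Im}\theta=\sigma(h)$. While $h$ stays near $h_0$, the system reads

$$\dot\theta=\omega(h)+pA(\theta,h),\qquad \dot h=pB(\theta,h). \tag{5}$$

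Here $A=i\omega S_h/S$ is holomorphic, and $B=-i\omega S_\theta/S=-v/2$ has simple poles on $\pi\mathbb Z$. For $\operatorname{Im}\theta>0$,

$$B(\theta,h)=-\omega(h)\sum_{j\in\mathbb Z}\big(1+\tanh 2j\sigma(h)\big)e^{2ij\theta}. \tag{6}$$

The *mirror symmetry* $(w,h,p)(t)\mapsto(-\bar w,\bar h,-\bar p)(\pi-t)$ preserves (4). It acts on the coordinates by $(\theta,h)\mapsto(-\bar\theta,\bar h)$.

### B. Curves of states

A curve will be given as a graph $h=\psi(\theta)$, with $\psi$ holomorphic, $\pi$-periodic and close to a real constant. For each real $t$, the equation $\theta=t+i\sigma(\psi(\theta))$ has a unique solution. We call $\psi$ a *real curve* if $\psi$ is real at all these solutions. They then form the circle $\Gamma(\psi)$ of real states on the graph. In particular, a graph containing a loop of real states that winds once round the cylinder is a real curve, and the loop is $\Gamma(\psi)$.

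For $0<\delta\le\min(\sigma,1)/8$ put

$$\Omega=\{\theta:\ -\delta|\sin\operatorname{Re}\theta|\le\operatorname{Im}\theta\le\sigma+\delta\}.$$

Let $\mathcal A$ be the Banach space of $\pi$-periodic functions, holomorphic inside $\Omega$, with $\psi,\psi',\psi''$ bounded. Both $\psi$ and $\psi'$ extend to Lipschitz functions on $\Omega$. Define also

$$\mathcal P=\{p\in C^{1,1/2}[0,\pi]:\ p=\dot p=0\text{ at }0\text{ and }\pi\},\qquad \chi(\theta)=-\sin2\theta+i\tanh2\sigma\,\cos2\theta .$$

**Proposition 1.** *Given $\sigma,\delta$, there is $\varepsilon>0$ with the following property. Let $0<\eta\le\varepsilon$. Let $\psi^\pm_{\alpha,\beta}$, $(\alpha,\beta)\in[-\eta,\eta]^2$, be two continuous families of real curves in $\mathcal A$ with*

$$\|\psi^\pm_{\alpha,\beta}-h_0-\alpha-\beta\chi\|\le\varepsilon\eta. \tag{7}$$

*Then there are members $\psi^-,\psi^+$ of the respective families, and a real $p\in\mathcal P$, such that the flow of (3) over $[0,\pi]$ maps $\Gamma(\psi^-)$ onto $\Gamma(\psi^+)$.*

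These curves reach the singular points $\theta\in\pi\mathbb Z$. The next statement concerns curves that stay away from them, and so can be prepared by approximation.

**Proposition 2.** *Let $h_1<h_0$ be sufficiently close to $h_0$. Put $\sigma_1=\sigma(h_1)$ and $\delta=(\sigma_1-\sigma)/4$. There is $L>0$ with the following property. If $\psi_1$ is a real curve on $\delta\le\operatorname{Im}\theta\le\sigma_1+3\delta$ with $|\psi_1-h_1|\le L^{-2}$, then some real torque $p\in C^1(\mathbb R)$, supported in $[-L,\pi+L]$, carries $\Gamma(\psi_1)$ over that interval onto the invariant circle $h=h_1$, $v>0$.*

## IV. PROOF OF PROPOSITION 1

In this section $\eta$ is small and constants depend only on $\sigma,\delta$. We consider $p\in\mathcal P$, possibly complex, and $\psi\in\mathcal A$, with $\|p\|$ and $\|\psi-h_0\|$ of order $\eta$. Every solution starts with $h(0)=h_0+O(\eta)$. Writing $d(t)=\min(t,\pi-t)$, we have

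$$p=O(\eta d^{3/2}),\qquad \dot p=O(\eta d^{1/2}).$$

### A. Basic estimates

**Lemma 1.** *Let $\theta(0)=\zeta\in\Omega\setminus\pi\mathbb Z$. The solution of (4) exists on $[0,\pi]$, or up to a first time at which $w\to0$. On its interval of existence:*

- *$w=S(\zeta+t,h_0)+O(\eta)$ in $C^1$, and $\|h-h_0\|_{L^2}=O(\eta)$;*
- *$\arg w$ has bounded oscillation, and $\{|w|<r\}$ has measure $O(r)$.*

*If the solution reaches $\pi$, then $h(\pi)=h_0+O(\eta)$.*

*Proof.* Integration by parts gives

$$h(t)=h(0)-ip(t)\log w(t)+i\int_0^t\dot p\log w. \tag{8}$$

Suppose $w$ has stayed within a small fixed $C^1$ distance of $S(\zeta+t,h_0)$. Then $|w|$ is bounded below outside at most two intervals, on each of which $\dot w$ is close to $1$ or to $-1$. This gives the second item, so $\log w$ is bounded in $L^2$. The bounds on $h$ follow from (8). Gronwall's inequality improves the $C^1$ distance to $O(\eta)$, which closes the continuity argument. ∎

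An *arc ending at* $s\in(0,\pi)$ is a solution on $[0,s)$ with $w(s-)=0$ and

$$|\theta(0)+s|\le\delta d(s)/4. \tag{9}$$

This disc lies in $\Omega$. Lemma 1 and (4) give $\theta(0)+s=O(\eta)$ and $\dot w(s)=1$. Moreover

$$|w(t)|\ge c(s-t)(t+\pi-s). \tag{10}$$

Unless $t+\pi-s$ is small, (10) follows from $C^1$ closeness to $S(t-s,h_0)$. In the remaining case $\dot w$ is close to $-1$, and (9) gives $\operatorname{Re}w(0)\le-c(\pi-s)$.

Define the renormalized energy of the arc by the convergent integral

$$H=h(0)-i\int_0^sp(t)\Big(\frac{\dot w}{w}-\cot(t-s)\Big)dt .$$

**Lemma 2.** *Two arcs ending at the same $s$ satisfy*

$$\big[h(0)-\psi(\theta(0))\big]-\big[\tilde h(0)-\psi(\tilde\theta(0))\big]=(1+O(\eta))(H-\tilde H).$$

*They coincide if $H=\tilde H$.*

*Proof.* The difference $E=h-\tilde h$ is continuous on $[0,s]$, with $E(s)=H-\tilde H$. Put $D=\max|E|$ and $\Delta=w-\tilde w$. Then $\Delta(s)=\dot\Delta(s)=0$, and

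$$|\ddot\Delta|\le C(1+|h|)|\Delta|+CD(s-t).$$

Hence $\dot\Delta=O(D(s-t)^2)$ and $\Delta=O(D(s-t)^3)$. By (10),

$$|\dot E|=|p|\,\frac{|\dot\Delta\tilde w-\Delta\dot{\tilde w}|}{|w\tilde w|}\le C\eta D\,t^{-1/2}.$$

So $D\le2|E(s)|$ and $E(0)=(1+O(\eta))E(s)$. Finally $\theta(0)-\tilde\theta(0)=O(D)$ and $\psi'=O(\eta)$. ∎

### B. Solutions that blow up

**Lemma 3.** (i) *There is a locally unique solution $(w_*,h_*)$ near $(S(\cdot,h_0),h_0)$ with $w_*(0)=w_*(\pi)=0$. Its distance from this pair in $C^1\times C^0$ is $O(\|p\|)$, and $h_*(0),h_*(\pi)$ are holomorphic in $p$.*

(ii) *Put $\psi_p=\psi-\psi(0)+h_*(0)$. For each $s\in(0,\pi)$, exactly one arc ending at $s$ starts on the graph of $\psi_p$. Its initial coordinate $z(s)=\theta(0)$ satisfies $z(s)=-s+O(\eta)$ in $C^1[0,\pi]$, with $z(0)=0$ and $z(\pi)=-\pi$.*

(iii) *The energies $H(s)$ of these arcs define a bounded holomorphic map of $(p,\psi)$ into $C^{1,1/2}[0,\pi]$, with*

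$$H(0)=h_*(0),\qquad H(\pi)=h_*(\pi)+i\int_0^\pi p\cot t\,dt .$$

*For real $p$,*

$$\operatorname{Re}H(s)=h_0+\operatorname{Re}\big(\psi(-s)-\psi(0)\big)+N(p,\psi)(s), \tag{11}$$

*where $N$ has $C^{1,1/2}$ norm $O(\eta^2)$ and Lipschitz constant $O(\eta)$.*

*Proof.* We construct two pieces and match them.

*The piece ending at a zero.* On $[s-\ell,s]$, with $\ell\le\pi-\frac14$, write $t=s-\ell\tau$, $w=-\ell y(\tau)$ and $r(\tau)=p(s-\ell\tau)$. Prescribe $h=k$ at $\tau=1$. The equations become

$$y''=\ell^2\big[(h-\tfrac i2r)y+2\rho\ell^2y^3\big],\quad y(0)=0,\quad y'(0)=1,\qquad h(\tau)=k+i\int_\tau^1r\,\frac{y'}{y}.$$

In integral form they are holomorphic equations for $(y,h)\in C^1\times L^1$, with parameters $\ell$, $k$ and $r\in C[0,1]$. For $r=0$ and $k=h_0$, the solution is $y=S(\ell\tau,h_0)/\ell$, and $y/\tau$ has no zero. The linearization is triangular and of Volterra type, hence invertible. All this holds for $\ell=0$ as well.

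The implicit function theorem gives bounded holomorphic functions $\Theta,Q$, on a fixed neighbourhood of $[0,\pi-\frac14]\times\{(0,h_0)\}$, with

$$\theta(s-\ell)=-\ell+\Theta(\ell,r,k),\qquad Q(\ell,r,k)=-i\int_0^1r\Big(\ell\cot\ell\tau-\frac{y'}y\Big)d\tau .$$

The integrand is bounded because $y''/\tau\in L^1$. The function $\Theta$ vanishes if $\ell=0$ or $(r,k)=(0,h_0)$. If $\ell=s$ or $\ell=s-\pi/2$, the map $s\mapsto r\in C[0,1]$ has $C^{1,1/2}$ norm $O(\|p\|)$.

*The piece starting near a zero.* Solve (5) on $[0,\pi/2]$ from $(\zeta,k)$, with $\zeta$ in the triangle

$$|\operatorname{Im}\zeta|\le\tfrac\delta2\operatorname{Re}\zeta,\qquad \operatorname{Re}\zeta\le1 .$$

In the class $|\theta-\zeta-t|\le ct$, with $c$ small, we have $|\theta|\ge c'(t+|\zeta|)$. The first derivatives of the right side of (5) are then $O(t^{-1/2})$, and the second derivatives are $O(1+t^{3/2}(t+|\zeta|)^{-3})$.

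Picard iteration gives a unique solution in this class, also for $\zeta=0$, holomorphic in $(p,k)$ on a fixed ball. By the variational equations, the state at $\pi/2$ has bounded first derivatives in $(\zeta,k)$, and second derivatives $O(|\zeta|^{-1/2})$. It is therefore bounded in $C^{1,1/2}$ on the triangle.

*Matching.* Take $\zeta=0$ and $s=\pi$, and join the pieces at $\pi/2$, identifying $\theta$ modulo $\pi$. For $p=0$ the matching condition is $\omega(k)=1$. Since $\omega'(h_0)\ne0$, it determines $k=h_*(0)$ holomorphically in $p$. As $p\dot w_*/w_*$ is integrable, (i) follows.

For $s\le\pi-\frac14$, use the first piece alone and solve

$$z=-s+\Theta(s,r,\psi_p(z)).$$

For $s\ge\pi-\frac12$, use both pieces, with $\zeta=z+\pi$ and $k=\psi_p(\zeta)$. Matching gives

$$\zeta=\pi-s+M(\zeta,s),\qquad M(0,\pi)=0,$$

where the last equality is the definition of $h_*(0)$.

By the Schwarz lemma in $(p,\psi)$, the perturbation terms in both equations have $C^{1,1/2}$ norm $O(\eta)$. They vanish at the relevant endpoint. Thus both equations are contractions on the disc (9), and $z(s)+s=O(\eta)$ in $C^{1,1/2}$. Lemma 2 gives uniqueness, and agreement on the overlap. This proves (ii).

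In the two ranges, respectively,

$$H=\psi_p(z)+Q,\qquad H=h(\pi/2)+i\int_0^{\pi/2}p\cot(t-s)\,dt+Q .$$

The second $s$-derivative of the integral is $O((\pi-s)^{-1/2})$. So $H$ is bounded in $C^{1,1/2}$ on a fixed ball of data. Being holomorphic for each $s$, it is holomorphic with values in that space. Its end values follow from the formulas.

It remains to find the linear terms of $H$. For $p=0$ we have $H=\psi_p(z)$, whose linear term is $\psi(-s)-\psi(0)$. For constant $\psi$, the symmetry $(w,h,p)\mapsto(\bar w,\bar h,-\bar p)$ of (4) shows that the term linear in a real $p$ is imaginary. Cauchy's estimates now give (11). ∎

**Lemma 4.** *There are a function $J=S_\theta(\cdot,h_0)+O(\eta)$ in $C^1[0,\pi]$ and a number $E_1$ with the following property. For small nonzero $\zeta\in\Omega$, the solution starting at $(\zeta,\psi_p(\zeta))$ satisfies*

$$w-w_*=\zeta J+O(|\zeta|^{3/2})$$

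*in $C^1$ on its interval of existence. If it reaches $\pi$, then $h(\pi)-h_*(\pi)=\zeta E_1+O(|\zeta|^{3/2})$.*

*Proof.* Put $\Delta=w-w_*$, $E=h-h_*$ and $D=\|\Delta\|_{C^1}$. By Lemma 1, $D$ is small. Also $|w_*|$ is comparable to $d$. Choose a continuous branch of $\log(w/w_*)$, with bounded imaginary part, that is principal where $d\ge CD$. Then

$$\int d^{1/2}\Big|\log\frac w{w_*}-\frac\Delta{w_*}\Big|\,dt=O(D^{3/2}). \tag{12}$$

Indeed, where $d\ge CD$ the integrand is $O(D^2d^{-3/2})$. Where $d\le CD$, the measure bound of Lemma 1 gives $\int|\log(w/w_*)|=O(D)$, while $d^{1/2}|\Delta/w_*|=O(Dd^{-1/2})$.

By (8) and (12), $\|E\|_{L^1}=O(\eta(|\zeta|+D))$. Gronwall's inequality then yields $D=O(|\zeta|)$. Hence $(\Delta,E)/\zeta$ satisfies, with errors $O(|\zeta|^{1/2})$ in $L^1$ and in the initial data, the linear system

$$\ddot J=(h_*-\tfrac i2p+6\rho w_*^2)J+w_*F,\qquad F=\psi'(0)-\frac{ipJ}{w_*}+i\int_0^t\frac{\dot pJ}{w_*},$$

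with $J(0)=1/\omega(h_*(0))$ and $\dot J(0)=0$. This Volterra system is an $O(\eta)$ perturbation of the equation satisfied by $S_\theta$, which gives the first assertion. The second follows from (8) and (12) at $t=\pi$, with $E_1=F(\pi)$. ∎

### C. The mismatch function

From now on $p$ is real. Given $\psi^\pm$, put

$$\psi_p^-=\psi^--\psi^-(0)+h_*(0),\qquad \psi_p^+=\psi^+-\psi^+(0)+h_*(\pi).$$

Let $z$ and $H^-$ be given by Lemma 3 for $\psi^-$. By local uniqueness, the mirror symmetry carries $w_*$, up to sign, to the corresponding solution for the mirrored torque. So Lemma 3 also gives solutions on $(s,\pi]$ that leave a zero at $s$ and end on the graph of $\psi_p^+$. Their energies

$$H^+(s)=h(\pi)+i\int_s^\pi p\Big(\frac{\dot w}w-\cot(t-s)\Big)dt$$

satisfy (11) with $\psi^+$. Define

$$g(s)=H^-(s)-H^+(s)-\pi p(s)-i\ \mathrm{p.v.}\!\int_0^\pi p(t)\cot(t-s)\,dt. \tag{13}$$

The periodic Hilbert transform is bounded on $C^{1,1/2}$ (Privalov's theorem [16, Ch. III]). Hence $g=O(\eta)$ in that space, and $g$ is Lipschitz in the data. The end values in Lemma 3 give $g(0)=g(\pi)=0$.

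In $\mathbb C/\pi\mathbb Z$, the curve $z$ is a closed graph of slope $O(\eta)$ through $0$. Let $\Sigma$ be the open annulus between this curve and the line $\operatorname{Im}\zeta=\sigma+\delta/2$.

**Lemma 5.** *For $\zeta\in\Sigma$, the solution starting at $(\zeta,\psi^-_p(\zeta))$ has no zero on $[0,\pi]$. The function*

$$f(\zeta)=h(\pi)-\psi_p^+(\theta(\pi))$$

*is bounded and holomorphic on $\Sigma$, and:*

(i) *$f(\zeta)=f_1\zeta+O(|\zeta|^{3/2})$ near $0$, for some constant $f_1$;*

(ii) *every limit value of $f$ at $z(s)$, $0<s<\pi$, has the form $(1+O(\eta))g(s)$;*

(iii) *$|g'(0)-g'(\pi)|\le C_0\eta|g'(\pi)|$, with $C_0$ independent of the data.*

*Proof.* Suppose there is a first zero at $s\le\pi$. By Lemma 1, we may normalize $\zeta$ modulo $\pi$ so that $\zeta+s=O(\eta)$. We claim that $\zeta+s=O(\eta^{1/3}d(s))$.

- If $d(s)\ge\eta^{2/3}$, this is immediate.
- If $s<\eta^{2/3}$, it follows by integrating $\dot w=1+O(\eta^{2/3})$ over $[0,s]$.
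- If $\pi-s<\eta^{2/3}$, Lemma 4 at $t=s$ gives $\pi-s=(\zeta+\pi)(1+O(\eta^{1/3}))$.

In particular $s<\pi$, and the solution is an arc. By Lemma 3, $\zeta=z(s)$, contrary to $\zeta\in\Sigma$.

The same division into cases, using Lemmas 1 and 4, gives

$$\theta(\pi)=\pi+\zeta+O\big(\eta^{1/3}\operatorname{dist}(\zeta,\pi\mathbb Z)\big). \tag{14}$$

So $\theta(\pi)$ lies inside $\Omega$, and $f$ is bounded and holomorphic. Lemma 4 gives (i).

For (ii), we first determine on which side $w$ passes the origin. Fix a small $c_0\gg\eta$ and consider the connected set

$$\{\zeta\in\Sigma:\ -\pi<\operatorname{Re}\zeta<0,\ \operatorname{Im}\zeta<c_0\,d(-\operatorname{Re}\zeta)\}.$$

On this set $\operatorname{Re}w(0)<0<\operatorname{Re}w(\pi)$, by (14). By Lemma 1, $\operatorname{Re}w$ has exactly one zero, at which $\dot w$ is close to $1$. The value of $\operatorname{Im}w$ there is nonzero and continuous in $\zeta$. It is positive for $\zeta=-\pi/2+ic_0$, and hence on the whole set.

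Now let $\zeta_j\to z(s)$. The $\ddot w_j$ are bounded in $L^2$, so a subsequence converges in $C^1$, with $h_j(\pi)$ converging too. On $[0,s)$ the limit $w$ is the arc of Lemma 3. By (14) and the argument for (10), it has no zero on $(s,\pi]$.

The logarithms are bounded in $L^2$ and converge away from $s$, hence in $L^1$. So (8) passes to the limit, and on $(s,\pi]$ the limit is the mirror image of an arc. By the preceding discussion, its argument drops by $\pi$ at $s$. Integration by parts in (8) therefore gives

$$h(\pi)=h(0)-i\ \mathrm{p.v.}\!\int_0^\pi p\,\frac{\dot w}w\,dt-\pi p(s).$$

By (13), the limit on $(s,\pi]$ has renormalized energy $H^+(s)+g(s)$. The mirror image of Lemma 2 proves (ii).

Letting $s\to0$ and $s\to\pi$ in (i) and (ii) shows that both $g'(0)$ and $g'(\pi)$ have the form $-(1+O(\eta))f_1$. This proves (iii). ∎

### D. Choice of the torque

Take $\psi^\pm$ from the families of Proposition 1, with parameters $(\alpha^\pm,\beta^\pm)$. For complex $\lambda$ with $|\lambda|\le C_0\eta$, put

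$$G(s)=\operatorname{Re}\big[(1+\lambda s/\pi)\,g(s)\big].$$

By (7), (11) and (13), for $\|p\|\le\eta$,

$$G+\pi p=(\beta^--\beta^+)\sin2s+O(\varepsilon\eta)$$

in $C^{1,1/2}$. The left side has Lipschitz constant $O(\eta)$ in $p$.

For functions vanishing at $0$ and $\pi$, define a projection onto $\mathcal P$ by

$$\Pi G=G-\tfrac12G'(0)\sin s\,(\cos s+1)-\tfrac12G'(\pi)\sin s\,(\cos s-1).$$

It annihilates $\sin 2s$. Thus $p\mapsto\Pi(p+G/\pi)$ is a contraction of the ball $\|p\|\le\eta$. Its fixed point has norm $O(\varepsilon\eta)$, depends continuously on the parameters, and satisfies $\Pi G=0$. With this $p$,

$$\begin{aligned}
\operatorname{Re}\big(\psi^-(0)-h_*(0)\big)&=\alpha^-+O(\varepsilon\eta), &\operatorname{Im}\big(\psi^-(0)-h_*(0)\big)&=\beta^-\tanh2\sigma+O(\varepsilon\eta),\\
\operatorname{Re}\big(\psi^+(0)-h_*(\pi)\big)&=\alpha^++O(\varepsilon\eta), & G'(0)&=2(\beta^--\beta^+)+O(\varepsilon\eta).
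\end{aligned}$$

The linear part is invertible. For small $\varepsilon$, the vanishing of these four quantities is therefore a fixed point equation for a continuous map into $[-\eta,\eta]^4$. Adjoin the map

$$\lambda\mapsto\lambda-\big[(1+\lambda)g'(\pi)-g'(0)\big]\overline{g'(\pi)} .$$

If $g'(\pi)\neq0$, its value is a convex combination of $\lambda$ and $g'(0)/g'(\pi)-1$. By Lemma 5(iii), it preserves the disc $|\lambda|\le C_0\eta$.

Brouwer's theorem gives a joint fixed point. There the four quantities vanish, and $(1+\lambda)g'(\pi)=g'(0)$. (If $g'(\pi)=0$, this follows from Lemma 5(iii).) Hence $G'(\pi)=G'(0)=0$, and we obtain

$$G\equiv0,\qquad \psi_p^-=\psi^-,\qquad \psi_p^+=\psi^+-i\nu\quad\text{for some real }\nu. \tag{15}$$

### E. The mismatch vanishes

Let $\Sigma_0$ be the part of $\Sigma$ below $\Gamma(\psi^-)$. By (15) and Lemma 5, the limit values of $f$ on its lower boundary lie in

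$$K_1=\{Z:\ |\operatorname{Re}Z|\le\tfrac1{10}|\operatorname{Im}Z|\}.$$

On the upper boundary the solution is real. Compare its final state $(\theta,h)$ with the state $(\tilde\theta,\tilde h)\in\Gamma(\psi^+)$ having the same $\operatorname{Re}\theta$. Since $\theta-\tilde\theta=i(\sigma(h)-\sigma(\tilde h))$,

$$f=(1+O(\eta))(h-\tilde h)+i\nu. \tag{16}$$

These values lie in $K_2=i\nu+\{Z:\ |\operatorname{Im}Z|\le\frac1{10}|\operatorname{Re}Z|\}$.

Suppose $f\not\equiv0$. By Lemma 5(i), $f$ is not constant. So $f(\Sigma_0)$ is a bounded open set whose boundary lies in $K_1\cup K_2$. It therefore misses every unbounded connected set disjoint from $K_1\cup K_2$.

If $\nu=0$, apply this to the four open diagonal rays. If $\nu>0$, apply it to each lower diagonal ray together with the adjoining sector $\{0<|Z|<\nu/2,\ |\arg(\pm Z)|\le\pi/4\}$. The case $\nu<0$ is symmetric. In every case $f$ omits both diagonals near the origin. It also omits the origin itself, because its image is open.

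Consequently $\operatorname{Re}f^2$ has a strict constant sign on a small sector

$$0<|\zeta|\le r,\qquad |\arg\zeta-\pi/2|\le\pi/3 .$$

The maximum principle gives $|\operatorname{Re}f^2|\ge c\operatorname{Re}(-i\zeta)^{3/2}$ there. This contradicts $f^2=O(|\zeta|^2)$.

Hence $f\equiv0$, and (16) forces $\nu=0$ and $h=\tilde h$. The flow maps $\Gamma(\psi^-)$ into $\Gamma(\psi^+)$. A continuous injection between circles is onto, so Proposition 1 is proved. ∎

## V. PROOF OF PROPOSITION 2

We slow the pendulum from $h_1$ to $h_0$, using classical averaging [17] along a path in complex time.

Let $I(h)$ be the mean of $v$ with respect to $q$ on the circle of energy $h$. Then $I'=-1/\omega$, so $I'B$ has mean $1$ in $\theta$. Put $\kappa=I(h_1)-I(h_0)$, which is comparable to $\delta$. On $[-L,0]$ use the torque $p=p_L+p_\mu$, where $\mu=(\alpha,\beta)\in[-\eta,\eta]^2$ and

$$p_L=-\frac{630\kappa}{L}\Big(\frac tL\Big)^4\Big(1+\frac tL\Big)^4,\qquad p_\mu=-(\alpha+\beta\sin2t)\,\frac{t^4e^{t/R}}{24R^5}\Big(1+\frac tL\Big)^4 .$$

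We choose $\kappa$ small, then $R$ large, then $\eta$ small, and finally $L$ large. Constants in $O_*$ may depend on $\kappa$ and $R$, while those in $O$ may not. Follow the solutions starting on the graph of $\psi_1$ along the polygon with vertices

$$-L,\qquad -L+t_1,\qquad t_1,\qquad 0,\qquad\text{where }t_1=i\sigma/2 .$$

### A. The first two sides

Define $\hat h(t)$ by $I(\hat h(t))=I(h_1)+\int_{-L}^tp_L$. Then $\hat h(0)=h_0$. Put

$$Z=I(h)-I(\hat h),\qquad \vartheta(t)=\int_{-L}^t\big(\omega(\hat h)+p_L\langle A\rangle(\hat h)\big)\,dt,$$

where $\langle\cdot\rangle$ denotes the mean in $\theta$. On the first side $p=O_*(L^{-5})$, so $Z$ and $\theta-\theta(-L)-\vartheta$ are $O_*(L^{-2})$.

On the horizontal side, assume provisionally that $\sigma/4\le\operatorname{Im}\theta\le13\sigma/8$ and that $h$ is near $h_0$. If $F(\theta,h)$ has zero mean, let $F^\sharp$ be the zero mean solution of $\omega F^\sharp_\theta=F$. Along solutions, $\frac d{dt}F^\sharp=F+O(|p|)$. Hence, for any weight $k(t)$,

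$$\int kF=[kF^\sharp]-\int\dot kF^\sharp+O\Big(\int|kp|\Big). \tag{17}$$

Now $\dot Z=p_LF+p_\mu I'B$, with $F=I'B-1$. Applying (17) with $k=p_L$, and then with $k=\dot p_L$, gives

$$Z=p_LF^\sharp+O(\kappa^2/L)+O_*\big(L^{-2}+\eta e^{-|t|/2R}\big).$$

It follows that $\dot\theta-\dot\vartheta$ is $p_L$ times a function of zero mean, plus errors of the same size. One more application of (17) yields

$$\theta(t)=\theta(-L)+\vartheta(t)+O(\kappa^2)+O_*(\eta+L^{-1}). \tag{18}$$

On this side $\operatorname{Im}\vartheta=\sigma/2+O(\kappa)$, because $\hat h$ is real for real $t$. This justifies the provisional assumption.

Real torques preserve the relation $\operatorname{Im}\theta=\sigma(h)$. Thus $\operatorname{Im}\langle A\rangle=\sigma'\langle B\rangle$ for real $h$, and

$$\operatorname{Im}\vartheta(t_1)=\sigma/2+\sigma-\sigma_1+O_*(L^{-1}).$$

The error in (18) is much smaller than $\delta$. By Rouché's theorem, the states at $t_1$ contain a graph $h=\Psi(\theta)$ over the strip $-2\delta\le\operatorname{Im}(\theta-t_1)\le\sigma+2\delta$.

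To compute $\Psi$, integrate $\dot Z$ once more. The term $p_LF$ contributes $O_*(L^{-1})$. In the other term, replace $(\theta(t),h(t))$ by $(\theta(t_1)+t-t_1,h_0)$. The difference is $O_*((\eta+L^{-1})(1+|t|)^2)$, while $p_\mu$ decays exponentially. Therefore

$$\Psi(\theta)=h_0+\int_{-L+t_1}^{t_1}p_\mu(t)B(\theta+t-t_1,h_0)\,dt+O_*(\eta^2+L^{-1}).$$

Cauchy's estimates extend this to derivatives on smaller strips.

### B. The last side

For $\zeta\in\Omega$, solve on $[0,t_1]$ the equations

$$\theta(t)=\zeta+\int_0^t(\omega(h)+pA),\qquad h(t)=\Psi(\theta(t_1))-\int_t^{t_1}pB ,$$

in the class $|\theta-\zeta-t|\le c|t|$, with $c$ small. The shape of $\Omega$ gives $\operatorname{dist}(\theta,\pi\mathbb Z)\ge c'|t|$. Since $p=O_*((\eta+L^{-1})|t|^4)$, the function $pB$ and its first three derivatives in $(\theta,h)$ are $O_*(\eta+L^{-1})$.

The equations thus define a contraction, in a product norm that gives $h$ sufficient weight. They may be differentiated three times in $(\zeta,\mu)$. The function $\psi_\mu(\zeta)=h(0)$ belongs to $\mathcal A$ and depends continuously on $\mu$. In the norm of $\mathcal A$,

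$$\psi_\mu(\zeta)=h_0+\int p_\mu(t)B(\zeta+t,h_0)\,dt+O_*(\eta^2+L^{-1}),$$

where the integral is over the last two sides.

Let $L\to\infty$ and then $R\to\infty$ in this integral. The vertical side contributes nothing in the limit. The horizontal side gives the mean in $t$ of $-(\alpha+\beta\sin2t)B(\zeta+t,h_0)$, which equals $\alpha+\beta\chi(\zeta)$ by (6). So the stated order of choices gives (7), with the $\varepsilon$ of Proposition 1.

### C. Return to real time

A real solution has $h=h_0+O(\kappa)+O_*(\eta)$ throughout $[-L,0]$. From each real time it continues vertically to height $\sigma/2$, within the region where (5) is regular. It is therefore holomorphic on the rectangle bounded by the polygon and $[-L,0]$. On the last side it belongs to the uniqueness class used above.

Hence the real flow carries $\Gamma(\psi_1)$ into the graph of $\psi_\mu$. So $\psi_\mu$ is a real curve, and the image is $\Gamma(\psi_\mu)$. This is our family $\psi^-$.

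For $\psi^+$, repeat the construction with $\psi_1\equiv h_1$ and take mirror images. Since $\overline{\chi(-\bar\theta)}=-\chi(\theta)$, we also replace $\beta$ by $-\beta$. The mirrored torques on $[\pi,\pi+L]$ carry each $\Gamma(\psi^+)$ onto the circle $h=h_1$.

Proposition 1 supplies the torque on $[0,\pi]$. The three pieces join in a $C^1$ function. ∎

## VI. PROOFS OF THE THEOREMS

### A. Approximate steering

The next lemma is the saturation argument of [7], in the impulsive form used in [8], [9]. Write $K_\varphi(x,u)=(x,u+\varphi(x))$ and $D_\tau(x,u)=(x+\tau u,u)$.

**Lemma 6.** *Let $\varphi$ be a real trigonometric polynomial of mean zero. On each compact subset of $(\mathbb C/2\pi\mathbb Z)\times\mathbb C$, the map $K_\varphi$ is a uniform limit of flow maps of (1), with smooth compactly supported $b$ and durations tending to zero.*

*Proof.* The property is preserved by compositions and locally uniform limits. Short pulses give it in degree one. If it holds for all multiples of $\varphi$, then it holds for $-c\varphi\varphi'$ with $c>0$, because

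$$K_{-\lambda\varphi}\circ D_{c/\lambda^2}\circ K_{\lambda\varphi}\to K_{-c\varphi\varphi'}\qquad(\lambda\to\infty).$$

Take $\varphi_1=\cos(nx+\gamma)+\cos x$ and $\varphi_2=\sin(nx+\gamma)-\sin x$. Then

$$-\varphi_1\varphi_1'-\varphi_2\varphi_2'=(n+1)\sin((n+1)x+\gamma).$$

As $\gamma$ is arbitrary, induction on the degree completes the proof. ∎

### B. Proof of Theorem 1

Clearly (c) implies (a). The flow of (1) is analytic in the initial state and preserves $\oint\dot x\,dx$ along closed curves in the cylinder. So (a) implies (b).

Assume (b). A Galilean change of variables preserves the form of (1), so we may suppose that both means vanish. Choose $\sigma$ so that both profiles are holomorphic in $|\operatorname{Im}x|<4\sigma$. Take $h_1$ and $L$ from Proposition 2, with $\sigma_1<2\sigma$. Put

$$X=X_{h_1},\qquad m=I(h_1)>0,\qquad U_*=\omega(h_1)\,X'\circ X^{-1}-m .$$

The profile $U_*$ is even and has mean zero. Define

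$$\varphi_1(x)=X(x/2)-x-U_0(x),\qquad \varphi_2(x)=U_*(x)-x+2X^{-1}(x).$$

Both are periodic with mean zero. For $|\operatorname{Im}\xi|<\sigma_1$,

$$K_{\varphi_2}\circ D_1\circ K_{\varphi_1}:\ \big(2\xi,\,U_0(2\xi)\big)\mapsto\big(X(\xi),\,U_*(X(\xi))\big).$$

Since $X$ is injective, the image of a closed substrip under $e^{iX}$ is a closed annulus surrounding $0$. By Runge's theorem, $\varphi_1$ and $\varphi_2$ can be approximated on the relevant compact sets by real trigonometric polynomials of mean zero.

Lemma 6 now realizes this map to any accuracy on $|\operatorname{Im}\xi|\le\sigma_1-\delta/2$, in time less than $2$. Let this stage end at $t=-L$. During a very short final interval, switch on the force $-a\sin(x+m(t+L))$ smoothly.

Pass to (3), with $P(-L)=0$ and $\dot P(-L)=m$. The states obtained have $(\theta,h)$ arbitrarily close to $(\xi+i\sigma_1,h_1)$. By Rouché's theorem they form a real curve $\psi_1$ as in Proposition 2. That proposition carries the real states exactly onto the circle $h=h_1$.

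Conservation of $\oint\dot x\,dx=0$ forces $\dot P=m$ at the end. From then on, with zero torque, we have a travelling wave $U_*(x+mt+\gamma)$ driven by $-a\sin(x+mt+\gamma)$. Since $p\in C^1$, the coefficients $b$ are of class $C^3$.

Apply the same construction to $U_1(-x)$, and reflect $(t,x)\mapsto(-t,-x)$. This steers the same travelling wave, with some phase, to $U_1$. A wait of at most $2\pi/m$ matches the phases.

We have steered $U_0$ to $U_1$ in a time bounded independently of their size. Apply this to $U_0/\lambda$ and $U_1/\lambda$, and speed up time by the factor $\lambda$. The duration becomes arbitrarily short. To obtain duration exactly $T$, steer $U_0$ to $0$, wait, and steer $0$ to $U_1$.

It remains to exclude crossings. Let $x(t,\xi)$ start at $(\xi,U_0(\xi))$. The Jacobi field $\partial_\xi x$ has only simple zeros. It vanishes neither at $0$ nor at $T$, because the initial and final curves are $C^1$ graphs. Its number of zeros is therefore independent of $\xi$.

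Minimize $\int_0^{x(0)}U_0+\int_0^T\mathcal L\,dt$ with $x(T)$ fixed. A minimizer exists, and by transversality it is one of the $x(\cdot,\xi)$. By Jacobi's necessary condition, its field has no zero in $(0,T)$. Hence $\partial_\xi x>0$ for all $t$ and $\xi$, and the extremals define a classical solution of (2). ∎

### C. Proof of Theorem 2

Given a classical solution $U$ of (2), choose $V$ with $V_x=U$ and $V_t=b_1\cos x+b_2\sin x-\frac12U^2$. For every process,

$$\int_0^T\mathcal L\,dt=V(T,x(T))-V(0,x(0))+\frac12\int_0^T\big(u-U(t,x)\big)^2dt. \tag{19}$$

Apply Theorem 1 with $U_j=W_j'$. Then $V(0,\cdot)-W_0$ and $V(T,\cdot)-W_1$ are constant. The last integral vanishes along the characteristic ending at $\xi$. ∎

### D. Proof of Theorem 3

*The alternative.* This part is standard; compare [6]. The minimizers form a nonempty set, compact modulo $2\pi$. Two minimizers that meet coincide, because their maximum is a minimizer and hence a $C^1$ periodic function.

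Along a minimizer, no nonzero Jacobi field $y$ vanishes at both $0$ and $T$. Otherwise $|y|$ would be a null vector of the nonnegative second variation, and so a $C^1$ periodic Jacobi field with a double zero.

The nearby extremals with $x(0)=x(T)=\xi$ therefore form an analytic family, with cost analytic in $\xi$. At a non-isolated minimizer this cost is constant. Thus the non-isolated initial points form an open and closed subset of $\mathbb R$, which proves the alternative.

*Realization.* A coefficient $b\in C^3_c$ that steers $0$ to $0$ induces a map $\Phi$ from initial to final positions. Rescaling time leaves $\Phi$ unchanged. By concatenation and time reversal, these maps form a group $\mathcal G$.

We claim that $\mathcal G$ contains all translations. Take a passage from rest to rest through the travelling wave of Section VI-B. Lengthen the wait by one revolution, of duration $\pi/\omega(h_1)$. Each extremal regains its velocity and is displaced by

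$$\ell(h_1)=2\pi-\pi I(h_1)/\omega(h_1).$$

Translate the remaining force by the same amount. This replaces $\Phi$ by $\Phi+\ell(h_1)$, so translation by $\ell(h_1)$ lies in $\mathcal G$. The function $\ell$ is analytic on $h<-a/2$ and tends to $-\infty$ as $h\to-a/2$. It is therefore not constant on the interval of admissible $h_1$, and the claim follows.

Let $U_0$ be an analytic profile with mean $\bar u$, and work in the coordinate $x-\bar ut$. Let $\tau$ be translation by $-\bar uT$. Steer $U_0-\bar u$ to $0$, with position map $\Phi_1$, and steer $0$ to $U_0-\bar u$, with position map $\Phi_3$. Then $\Phi_1\Phi_3\in\mathcal G$, and hence

$$\Phi_2=\tau(\Phi_1\Phi_3)^{-1}\in\mathcal G .$$

Concatenate the three passages, each of duration $T/3$, translating the last by $\tau$. The total position map is $\tau\Phi_3\tau^{-1}\Phi_2\Phi_1=\tau$.

In the original coordinate, every extremal from the graph of $U_0$ is now $T$-periodic, and $U(T,\cdot)=U_0$. So $V(T,\cdot)-V(0,\cdot)$ is constant. By (19), these extremals are exactly the minimizers of $(P)$. ∎

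## VII. EXAMPLE

Take $U_0(x)=1/(2+\cos x)$, and let $b$ be given by the proof of Theorem 3. The minimizers of $(P)$ form the circle of extremals with $\dot x(0)=U_0(x(0))$.

No continuous group of translations in $t$ and $x$ preserves $\mathcal L$. Such a group would force $|b|$ to be constant. But $b$ vanishes near $t=0$, and it does not vanish identically, since the minimizers are not constant.

By (19), the accessory functional on periodic variations is

$$\frac12\int_0^T\big(\dot y-U_x(t,x(t))\,y\big)^2dt .$$

It vanishes at $y=\partial_\xi x$, so the classical test fails. Since $\partial_\xi x=1$ at both ends, the transversality restriction of [1] reads $y(0)=0$. On that subspace Gronwall's inequality bounds the functional below by $c\int\dot y^2$. The coercivity condition of [1] thus holds, for a family that no translation symmetry generates.

## VIII. CONCLUSION AND FUTURE WORK

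### A. Conclusion

For the scalar problem considered here, two time-dependent coefficients of unrestricted size connect any two analytic profiles of equal mean by a field of extremals. They produce every analytic periodic value function up to a constant, and every analytic graph of periodic minimizers. Sufficient conditions stated for general families of extremals therefore cover problems that conditions based on translation invariance do not.

### B. Future Work

The proof gives no useful estimate of the size of $b$, and does not prescribe the final position of each individual extremal in Theorem 1. Both questions remain open. So does the extension to states of dimension two or more, where a single time variable no longer parametrizes the boundary of the complex domain.
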